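\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\ls}{\ell^\star}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{Rejection Times of Betting Tests with General Priors:\\ Sharp Conditions and a Bounded Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

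\begin{document}
\maketitle

\begin{abstract}
A portfolio test for a bounded mean averages the wealth of fixed bets under a prior and rejects when the average reaches $1/\alpha$. Orabona (2026) found the leading term of its expected rejection time, uniformly over all alternatives as $\alpha\to0$, for priors with a positive density and a finite decay index at zero. We strengthen this theorem in its hypotheses and in its precision. We define a deterministic crossing time for any prior and show that it is the uniform leading term under a weak condition, which allows discrete, singular, and truncated priors and whose growth requirement is sharp. Among all probability measures, we then determine exactly which priors satisfy Orabona's formula and which attain the optimal efficiency. Finally, for a class containing the Beta and Robbins-type priors, we determine the expected rejection time up to a bounded amount of log wealth, at every alternative and every level $\alpha\leq1/2$. We also obtain the constant term near the null and a central limit theorem along varying alternatives. These results separate priors with the same leading term, a problem left open in that work.
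\end{abstract}

\section{Introduction}

Suppose we want to test whether observations $X_1,X_2,\ldots\in[0,1]$ have mean $\mu_0$. A gambler who uses the same betting fraction $\beta$ in every round has wealth
\[
W_n(\beta):=\prod_{i=1}^n(1+\beta(X_i-\mu_0))\,.
\]
The best fraction depends on the unknown law $Q$, so one usually averages over a prior $F$ and rejects at the first time $\tau_\alpha^F$ at which $\int W_n(\beta)\dd F(\beta)\geq1/\alpha$. Every prior gives a test of level $\alpha$. The prior matters for the time the test takes.

Let $\ell_Q(\beta):=\E_Q[\ln(1+\beta(X-\mu_0))]$, with maximizer $\beta_Q^\star$ and maximum $\ls_Q$, and let $\LL(x):=\ln\max\{1,\ln(1/x)\}$. \citet[Theorem~2]{Orabona26} considers priors with a density $f$ that is locally bounded below and satisfies $|\beta|f(\beta)=(\ln\frac1{|\beta|})^{-a_\pm+o(1)}$ as $\beta\to0^\pm$, with finite indices $a_\pm$. He proves that $\tau_\alpha^F/B^a_\alpha(Q)\to1$ in $L^1$ as $\alpha\to0$, uniformly over all alternatives, where
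\begin{equation}
\label{eq:B}
B_\alpha^a(Q):=\frac{\ln(1/\alpha)+a_\pm\LL(|\beta_Q^\star|)}{\ls_Q}
\end{equation}
and the sign is that of $\beta_Q^\star$.

This leaves two gaps. The hypotheses exclude many priors in use, including Beta priors, priors on a grid, and priors on a subinterval of the bets. Moreover, the formula gives the same answer for all priors with index 1, and \citet{Orabona26} poses the problem of telling them apart. We therefore ask \emph{for which priors a uniform formula exists, and how accurate it can be}.

Our answers use the time $N=N_\alpha^F(Q)$ at which the test would reject if the log wealth of each bet grew exactly at its mean rate:
\begin{equation}
\label{eq:N}
\int e^{N\ell_Q(\beta)}\dd F(\beta)=\frac1\alpha\,.
\end{equation}
Theorem~\ref{thm:tame} shows that $\tau_\alpha^F/N\to1$ uniformly in $L^1$ with no density, index, or full support. Its main hypothesis is $K(b/2)=o(K(b)^2)$ as $b\to0$, where $e^{-K(b)}$ is the prior mass between $b/2$ and $b$. If $o$ is replaced by $O$, there may be no valid deterministic normalization at all (Proposition~\ref{prop:sharp}). Theorem~\ref{thm:iff} makes no assumption on the prior. It gives necessary and sufficient conditions for the formula \eqref{eq:B} and for optimal efficiency.

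Theorem~\ref{thm:doubling} concerns accuracy. If $|\beta|\dd F(\beta)$ is a doubling measure, then
\[
\E_Q[\tau_\alpha^F]=(1-p)N+O(1/\ls_Q)\qquad\text{for every alternative $Q$ and every }\alpha\leq1/2,
\]
where $p\leq\alpha$ is the probability of a false alarm by time $N$ under the null law closest to $Q$. In units of log wealth, the error $o(\ln\frac1\alpha+\LL(|\beta_Q^\star|))$ of \eqref{eq:B} becomes a constant, and no limit is taken. Corollary~\ref{cor:examples} uses this to compare priors with index 1.

\section{Related work}

Validity of the test comes from \citet{Ville39}. The averaged wealth is a two-stock universal portfolio~\citep{CoverO96,OrabonaJ24}, and priors concentrated near zero go back to \citet{Robbins70}. Discrete mixtures are used by \citet{HowardRMS21}, among others. For arbitrary priors, \citet{FlynnLR27} identify the growth rate of a mixture at a fixed alternative, under regularity conditions on the e-variables.

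\paragraph{First-order rejection times.}
\citet{WaudbySmithSJ26} and \citet{AgrawalRR26} obtain the sharp limit as $\alpha\to0$ at a fixed alternative. The latter also extend the near-null lower bound of \citet{Farrell64}. The closest work is \citet{Orabona26}, and we use several of its ideas: the change of measure to the null projection, the quadratic approximation at small bets, the subtraction of the initial wealth to control bets near zero, and the passage from a mean bound and a lower-tail bound to $L^1$ convergence.

\paragraph{Higher-order terms.}
In exponential families, \citet{PollakS75} expand the expected time of a mixture test at a fixed alternative. This is the origin of the half-logarithm and of the constant $-1/2$ that appear below. \citet{FellourisT12} treat finite mixtures, and compact sets of alternatives separated from the null. Near the null at a fixed level, \citet{Lai77} studies sample sums and \citet{JennenL82} study Brownian motion. Multiplying a deterministic crossing time by the null probability of not stopping is an idea from that line of work. \citet{DeepA26} prove a fixed-alternative central limit theorem for a bounded-mean test based on the empirical KL divergence.

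Our proofs also use three classical techniques: tilting the prior as in resolvability bounds~\citep{Barron98}, bounding likelihood ratios through their square roots~\citep{IbragimovH81}, and the random-time argument of \citet{Anscombe52}.

\section{Setting}

Fix $\mu_0\in(0,1)$ and let the observations be i.i.d.\ on $[0,1]$. The null class $\cP_0$ contains the laws with mean $\mu_0$, and $\cQ$ contains all other laws. Set
\[
\cB:=[-1/(1-\mu_0),\,1/\mu_0],\qquad M:=\max\{1/\mu_0,\,1/(1-\mu_0)\},
\]
so that $0\leq1+\beta(X-\mu_0)\leq M$ for $\beta\in\cB$. Throughout, $0<\alpha\leq1/2$.

\paragraph{Portfolio tests.}
A \emph{prior} is any Borel probability measure $F$ on $\cB$. Its wealth and rejection time are
\[
W_n^F:=\int W_n(\beta)\dd F(\beta),\qquad \tau_\alpha^F:=\inf\{n\geq1:W_n^F\geq1/\alpha\}\,.
\]
Ville's inequality gives $\Pr_P\{\tau_\alpha^F<\infty\}\leq\alpha$ for all $P\in\cP_0$.

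\paragraph{The oracle and the null projection.}
For $Q\in\cQ$, the concave function $\ell_Q$ has a unique maximizer $\beta_Q^\star\neq0$, and $0<\ls_Q\leq\ln M$. By \citet[Lemma~17]{Orabona26}, there is $P_Q^\star\in\cP_0$ with $Q\ll P_Q^\star$ and
\begin{equation}
\label{eq:proj}
\frac{\mathrm dQ}{\mathrm dP_Q^\star}(x)=1+\beta_Q^\star(x-\mu_0),\qquad \KL(Q\|P_Q^\star)=\ls_Q\,.
\end{equation}
Every nonzero $\beta\in\cB$ is the oracle bet of the Bernoulli law with mean $\mu_0+\beta\mu_0(1-\mu_0)$, whose projection is $\mathrm{Ber}(\mu_0)$.

\paragraph{The crossing time.}
If $F(\{\ell_Q>0\})>0$, the map $t\mapsto\int e^{t\ell_Q}\dd F$ is convex, is at most 1 at $0^+$, and tends to infinity. So \eqref{eq:N} has a unique positive solution $N_\alpha^F(Q)$. We write
\[
H:=\ls_QN_\alpha^F(Q),\qquad p:=\Pr_{P_Q^\star}\{\tau_\alpha^F\leq N_\alpha^F(Q)\}\,.
\]
Note that $H\geq\ln(1/\alpha)$ and $p\leq\alpha$.

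\section{Main results}
\label{sec:main}

We begin with the leading term and then turn to the remainder. Complete proofs are in Appendix~\ref{app}.

\subsection{Uniform rejection times without a density}

\begin{definition}[Tame prior]
\label{def:tame}
For $b\neq0$, let $K(b):=-\ln F(\{tb:1/2<t\leq1\})$. The prior $F$ is \emph{tame} if
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $K(b)<\infty$ for all small $|b|>0$, and $K(b/2)/K(b)^2\to0$ as $b\to0$;
\item neither endpoint of $\cB$ is an isolated point of the support of $F$.
\end{enumerate}
\end{definition}

Every prior covered by \citet[Theorem~2]{Orabona26} is tame, since it has full support and $K(b)\sim a_\pm\LL(|b|)$. Other examples are the Beta priors, Robbins-type priors restricted to $[-1,1]$, and the density proportional to $e^{-1/\beta^2}$. The discrete prior with masses proportional to $k^{-2}$ at $\pm\rho^{-k}$, $k\geq1$, is tame for $1<\rho\leq2$.

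\begin{theorem}
\label{thm:tame}
For every tame prior,
\[
\lim_{\alpha\downarrow0}\ \sup_{Q\in\cQ}\ \E_Q\left[\left|\frac{\tau_\alpha^F}{N_\alpha^F(Q)}-1\right|\right]=0\,.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Tilting the prior by $e^{N\ell_Q}$ bounds the log wealth below by a random walk, which gives the upper bound. For the lower bound, the log wealth of a bet $\beta$ deviates from its mean by order $\sqrt H|\beta/\beta_Q^\star|$ before time $N$. This matters only for bets whose growth rate is almost zero. Near the null, the dangerous bets lie around $2\beta_Q^\star$. Condition (a) says that their prior mass is too small to profit from such a deviation. Condition (b) handles the endpoint bets, which can lose everything in one round.
\end{proof}

The next result shows that (b) is necessary and that the growth requirement in (a) cannot be relaxed.

\begin{proposition}
\label{prop:sharp}
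Say that $F$ \emph{concentrates} if there are positive numbers $t_\alpha(Q)$ such that $\tau_\alpha^F/t_\alpha(Q)\to1$ in probability as $\alpha\downarrow0$, uniformly over $\cQ$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item No prior violating (b) concentrates.
\item Some prior with full support and $K(b/2)=O(K(b)^2)$ as $b\to0$ does not concentrate.
\end{enumerate}
\end{proposition}

\subsection{Efficiency of arbitrary priors}

Let $B_\alpha$ denote \eqref{eq:B} with $a_+=a_-=1$. The efficiency of a family of tests is
\[
\eff(\tau):=\limsup_{\alpha\downarrow0}\ \sup_{Q\in\cQ}\ \frac{\E_Q[\tau_\alpha]}{B_\alpha(Q)}\,.
\]
It is at least 1 for every valid family~\citep[Definition~4 and Theorem~5]{Orabona26}. For $0<\delta<1$ and nonzero $b\in\cB$, let $J_\delta(b):=\{tb:1-\delta\leq t\leq1\}$. For $|b|<1/e$, define
\[
a_\delta(b):=\frac{-\ln F(J_\delta(b))}{\LL(|b|)}\in[0,\infty]\,.
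\]

\begin{theorem}
\label{thm:iff}
Let $F$ be any prior and let $a_+,a_-\in(0,\infty)$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item We have $\limsup_{\alpha\downarrow0}\sup_{Q\in\cQ}\E_Q[\tau_\alpha^F]/B_\alpha^a(Q)\leq1$ if and only if $F$ has support $\cB$ and $\limsup_{b\to0^\pm}a_\delta(b)\leq a_\pm$ for every $\delta\in(0,1)$.
\item We have $\lim_{\alpha\downarrow0}\sup_{Q\in\cQ}\E_Q[|\tau_\alpha^F/B_\alpha^a(Q)-1|]=0$ if and only if $F$ has support $\cB$ and $\lim_{b\to0^\pm}a_\delta(b)=a_\pm$ for every $\delta\in(0,1)$.
\end{enumerate}
In particular, $\eff(\tau^F)=1$ if and only if the condition in (i) holds with $a_+=a_-=1$.
\end{theorem}
\begin{proof}[Proof sketch]
Sufficiency amounts to estimating $N$. For necessity, place the oracle bet inside $J_\delta(b)$ and let $\ln(1/\alpha)$ be a large multiple of $\LL(|b|)$. Bets outside $J_\delta(b)$ are then too slow whatever their mass, so $J_\delta(b)$ must carry enough mass itself.
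\end{proof}

Theorem~2 of \citet{Orabona26} is a special case of the sufficiency in (ii). The last assertion removes all regularity assumptions from the optimality criterion that follows from his Corollary~6.

\subsection{A bounded remainder at every level}

A Robbins-type prior puts far more mass on $[0,b]$ than on $[b/2,b]$, so it is not a doubling measure. It becomes one after multiplication by $|\beta|$.

\begin{definition}[Doubling prior]
Let $\mathrm d\nu(\beta):=|\beta|\dd F(\beta)$. We call $F$ \emph{doubling with constant $D\geq1$} if
\[
0<\nu(J')\leq D\,(|J'|/|J|)^D\,\nu(J)
\]
for all intervals $J\subseteq J'\subseteq\cB$ of positive length.
\end{definition}

\begin{theorem}
\label{thm:doubling}
Let $F$ be doubling with constant $D$. Write $N:=N_\alpha^F(Q)$ and $I:=\{\beta\in\cB:\ell_Q(\beta)\geq\ls_Q-1/N\}$.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item There is $C$, depending only on $\mu_0$ and $D$, such that for all $Q\in\cQ$ and $0<\alpha\leq1/2$,
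\begin{equation}
\label{eq:main}
\left|\ls_Q\E_Q[\tau_\alpha^F]-(1-p)H\right|\leq C,\qquad
\left|H-\ln\frac1{\alpha F(I)}\right|\leq C,
\end{equation}
and $\E_Q[|\tau_\alpha^F/N-1|]\leq p+C/\sqrt H$.
\item Suppose that, near zero, $F$ has a positive density $f$ with $f(\lambda\beta)/f(\beta)\to1$ as $(\beta,\lambda)\to(0,1)$. Then, as $\beta_Q^\star\to0$, uniformly in $Q$ and in $0<\alpha\leq1/2$,
\begin{equation}
\label{eq:constant}
\ls_Q\E_Q[\tau_\alpha^F]=(1-p)\left(L+\frac12\ln\frac{L}{\pi e}\right)+o(1),\qquad
L:=\ln\frac1{\alpha|\beta_Q^\star|f(\beta_Q^\star)}\,.
\end{equation}
\item Let $\sigma^2:=\Var_Q[\ln(1+\beta_Q^\star(X-\mu_0))]$, and let $\Phi$ be the standard normal distribution function. Along any sequence of pairs $(\alpha,Q)$ with $H\to\infty$ and $\sigma\sqrt N/\ln H\to\infty$,
\[
\Pr_Q\{\ls_Q(\tau_\alpha^F-N)\leq x\sigma\sqrt N\}=p+(1-p)\Phi(x)+o(1)\qquad(x\in\mathbb R)\,.
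\]
Both conditions hold if $\min\{\alpha,|\beta_Q^\star|\}\to0$ and $\beta_Q^\star$ stays away from the endpoints of $\cB$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
By Wald's identity, $\ls_Q\E_Q[\tau_\alpha^F]$ is the expected log wealth of the oracle at rejection. With probability close to $p$, the test rejects before $Q$ can be distinguished from $P_Q^\star$, and this log wealth is almost zero. Otherwise, apart from an exponentially unlikely event, the test runs for a constant fraction of $N$. From then on, the portfolio wealth is comparable to $F(I)$ times the oracle wealth, up to an additive term of at most 1. The upper comparison uses concavity, the doubling condition, and square-root moments. It needs no quadratic approximation, so it covers endpoint bets. Laplace's method then gives the constant near the null.
\end{proof}

The factor $1-p$ cannot be dropped from \eqref{eq:main}. At a fixed level and along Bernoulli alternatives approaching the null, $H\to\infty$ while $p$ tends to the size of the test under $\mathrm{Ber}(\mu_0)$, which is positive.

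\subsection{Comparison of priors with index 1}

Let $L_1(\beta):=\ln(eM/|\beta|)$ and $L_2(\beta):=\ln(eL_1(\beta))$. For $\eta>0$, let $F_\eta$ have density $C_\eta/(|\beta|L_1L_2^{1+\eta})$ on $\cB$. For $0<w<1$, let $F_w$ be the mixture of \citet[Remark~2]{OrabonaJ24}. It gives weight $w$ to the Beta$(1/2,1/2)$ law rescaled to $\cB$, and weight $1-w$ to the density
\[
\frac{\ln\ln c_0}{2|\beta|\ln(c_0/|\beta|)[\ln\ln(c_0/|\beta|)]^2}\quad(0<|\beta|\leq1),\qquad c_0:=6.6e\,.
\]
All these priors have the same leading term $B_\alpha(Q)$~\citep[Corollary~7 and Proposition~16]{Orabona26}.

\begin{corollary}
\label{cor:examples}
The priors $F_\eta$, $F_w$, and all rescaled Beta priors satisfy the hypotheses on $F$ in Theorem~\ref{thm:doubling}.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Writing $\LL$ for $\LL(|\beta_Q^\star|)$, the expansion \eqref{eq:constant} holds with
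\[
L=\ln\frac1\alpha+\LL+
\begin{cases}
(1+\eta)\ln\LL-\ln C_\eta&\text{for }F_\eta,\\[2pt]
2\ln\LL+\ln\dfrac{2}{(1-w)\ln\ln c_0}&\text{for }F_w\,.
\end{cases}
\]
\item Uniformly over all point masses $Q\in\cQ$ and all $\alpha\leq1/2$,
\[
\ls_Q\E_Q[\tau_\alpha^F]=\ln\frac1\alpha+\gamma\ln\ln\frac1\alpha+O(1),
\]
where $\gamma=1$ for $F_\eta$ and $\gamma=1/2$ for $F_w$.
\end{enumerate}
\end{corollary}

When $\beta_Q^\star\to0$ and $\alpha\LL\to0$, the factor $1-p$ contributes only $o(1)$. In this regime the hedging weight $w$ costs $\ln\frac1{1-w}$ in log wealth, and $F_\eta$ with $\eta<1$ saves $(1-\eta)\ln\LL+O(1)$ over $F_w$. At point masses the order is reversed, and $F_w$ saves $\frac12\ln\ln(1/\alpha)+O(1)$. Each of these two priors therefore beats the other by an unbounded amount somewhere.

\section{Conclusion}

The crossing time \eqref{eq:N} gives the uniform leading term of the rejection time for every tame prior. For doubling priors it gives the expected time up to a bounded amount of log wealth at every level. We also characterized, among all priors, those that obey the index formula and those with efficiency 1.

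Some questions remain. Condition (a) is sharp as a growth requirement, but we do not claim that it is necessary for each individual prior. The probability $p$ is defined through the null law and has no closed form here. Finally, we identify the constant term only for small oracle bets. Elsewhere it also involves the overshoot of the threshold.

\appendix

\section{Proofs of Section~\ref{sec:main}}
\label{app}

The reflection $(X,\mu_0,\beta)\mapsto(1-X,1-\mu_0,-\beta)$ lets us assume that $\theta:=\beta_Q^\star>0$. We drop $Q,F,\alpha$ from the notation, and $\Pr,\E$ refer to $Q$ unless marked otherwise. Put
\[
A:=\ln\frac1\alpha,\quad Y:=X-\mu_0,\quad Z:=1+\theta Y,\quad \Delta:=\E Y,\quad v:=\E Y^2,\quad v^\star:=\E_{P^\star}Y^2,
\]
and let $S_n:=\sum_{i\leq n}Y_i$ and $g_n(\beta):=\ln W_n(\beta)$. Positive constants $c,C$ may change between lines and never depend on $Q$ or $\alpha$.

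Both $g_n$ and $\ell$ are concave and vanish at zero. Hence $g_n(\beta)/\beta$ and $\ell(\beta)/\beta$ are nonincreasing for $\beta>0$. Also, $g_n(\beta)\leq\beta S_n$ and $\ell(\beta)\leq\beta\Delta$ for all $\beta\in\cB$.

\subsection{Estimates valid for every prior}

\begin{lemma}
\label{lem:basic}
We have
\begin{equation}
\label{eq:moments}
\ls\leq\theta\Delta=\theta^2v^\star\leq2M\ls,\qquad \theta^2v\leq C\ls,\qquad \E[(1+Z^{-1/2})\ln^2Z]\leq C\ls\,.
\end{equation}
For each $\beta\in\cB$, the ratio $W_n(\beta)/W_n(\theta)$ is a $Q$-supermartingale. For every event $E$ determined by the first $n$ observations,
\begin{equation}
\label{eq:change}
\Pr(E)\leq e^{Mn\ls}\,\Pr_{P^\star}(E)^{1/2}\,.
\end{equation}
Finally, uniformly for $\theta\leq1/6$ and $0\leq u\leq3$,
\begin{equation}
\label{eq:quad}
\ls=\tfrac12\theta^2v(1+O(\theta)),\qquad \ls-\ell(u\theta)=(u-1)^2\ls(1+O(\theta))\,.
\end{equation}
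\end{lemma}
\begin{proof}
By \eqref{eq:proj}, $\Delta=\E_{P^\star}[YZ]=\theta v^\star$ and $v\leq Mv^\star$. Moreover, $\ls=\E_{P^\star}\psi(Z)$ with $\psi(z):=z\ln z-z+1$. On $[0,M]$, Taylor's theorem gives $\psi(z)\geq(z-1)^2/(2M)$. The ratio $(z+\sqrt z)\ln^2z/\psi(z)$ extends continuously to $[0,M]$, so it is bounded. This proves \eqref{eq:moments}.

The supermartingale property follows from $\E[(1+\beta Y)/Z]\leq\E_{P^\star}[1+\beta Y]=1$. Cauchy--Schwarz and $\E_{P^\star}Z^2=1+\theta^2v^\star\leq e^{2M\ls}$ give \eqref{eq:change}. If $\theta\leq1/6$, then $\ell'(\theta)=0$ and $\ell''=-v(1+O(\theta))$ on $[0,3\theta]$. Expanding around $\theta$ gives \eqref{eq:quad}.
\end{proof}

Using \eqref{eq:quad}, fix $\theta_0\in(0,1/6]$ such that $\theta\leq\theta_0$ implies
\begin{equation}
\label{eq:theta0}
\ell\geq\ls/2\ \text{ on }[2\theta/3,4\theta/3],\qquad \ell(8\theta/3)\leq-\ls\,.
\end{equation}
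Thus $\{\ell>0\}\subseteq(0,8\theta/3]$ when $\theta\leq\theta_0$, and $\{\ell>0\}\subseteq(0,C\theta]$ for every $Q$.

We record two consequences of \eqref{eq:N}. If $\ell\geq\lambda\ls>0$ on a set $J$ of positive mass, then
\begin{equation}
\label{eq:mass}
H\leq\frac{A-\ln F(J)}{\lambda}\,.
\end{equation}
On $\{\ell>0\}$, convexity and \eqref{eq:moments} give $e^{N\ell(\beta)}-1\leq e^H\ell(\beta)/\ls\leq2Me^H\beta/\theta$. Therefore
\begin{equation}
\label{eq:chord}
\frac1{2\alpha}\leq\int(e^{N\ell}-1)_+\dd F\leq2Me^H\int_{\{\ell>0\}}\frac\beta\theta\dd F(\beta)\,.
\end{equation}
For a fixed prior, \eqref{eq:chord} shows that $H\to\infty$ as $\theta\to0$, uniformly in $\alpha$.

\begin{lemma}
\label{lem:upper}
If $F(\{\ell>0\})>0$, then $\E\tau\leq(1+A^{-1}\ln M)N$.
\end{lemma}
\begin{proof}
Define the probability measure $\mathrm d\Pi:=\alpha e^{N\ell}\dd F$ and let $\bar\ell:=\int\ell\dd\Pi$, which is finite. Since $N\bar\ell-A=\KL(\Pi\|F)\geq0$, we have $N\bar\ell\geq A$. Jensen's inequality gives
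\[
\ln W_n^F\geq\int g_n\dd\Pi+A-N\bar\ell\,.
\]
So $\tau$ is at most the first time $\tau'$ at which the random walk $\int g_n\dd\Pi$ reaches $N\bar\ell$. Its steps have mean $\bar\ell$ and are at most $\ln M$. Wald's identity gives $\bar\ell\,\E[\tau'\wedge n]\leq N\bar\ell+\ln M$. Let $n\to\infty$ and use $1/\bar\ell\leq N/A$.
\end{proof}

\begin{lemma}
\label{lem:good}
Let $\cG_t$ be the event that the following hold for all $n\geq t/\ls$:
\[
g_n(\theta)\geq n\ls/2,\qquad S_n\leq2n\Delta,\qquad\text{and, if }\theta\leq\theta_0,\quad g_n(8\theta/3)\leq0\,.
\]
Then $\Pr(\cG_t^c)\leq3e^{-ct}$. Moreover, if $\theta\leq\theta_0$, then outside an event of probability at most $C\alpha^c$, either $\tau=\infty$ or
\begin{equation}
\label{eq:local}
\frac1\alpha\leq1+\int_{(0,8\theta/3]}W_\tau(\beta)\dd F(\beta)\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi$ be one of $\ls/2-\ln Z$, $\theta(Y-2\Delta)$, and, if $\theta\leq\theta_0$, $\ln(1+8\theta Y/3)$. By \eqref{eq:moments} and \eqref{eq:theta0}, $\E\xi\leq-\ls/2$ and $\E[\xi^2e^{\xi_+/2}]\leq C\ls$. For a small fixed $s\in(0,1/2]$,
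\[
\E e^{s\xi}\leq1-s\ls/2+Cs^2\ls\leq e^{-c\ls}\,.
\]
Ville's inequality for $\exp(s\sum_{i\leq n}\xi_i+cn\ls)$ and a union bound prove the first claim.

Now take $t:=A/(4M)$. By \eqref{eq:change} and validity, $\Pr\{\tau\leq t/\ls\}\leq\alpha^{1/4}$. On $\cG_t$ and for $n\geq t/\ls$, we have $S_n\geq g_n(\theta)/\theta>0$. Hence $W_n(\beta)\leq1$ for $\beta\leq0$. Concavity gives the same bound for $\beta>8\theta/3$, and \eqref{eq:local} follows.
\end{proof}

\begin{lemma}
\label{lem:envelope}
Fix $\bar\beta\in(0,1/\mu_0)$. For each $T>0$ there is a random variable $\zeta\geq0$, with mean at most a constant depending only on $\mu_0$ and $\bar\beta$, such that for all $n\leq T/\ls$ and $0\leq\beta\leq\bar\beta$,
\[
|g_n(\beta)-n\ell(\beta)|\leq\zeta\sqrt T\,\beta/\theta,\qquad |S_n-n\Delta|\leq\zeta\sqrt T/\theta\,.
\]
\end{lemma}
\begin{proof}
Let $R_n:=g_n-n\ell$. Then $R_n(0)=0$, $R_n'(0)=S_n-n\Delta$, and
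\[
\sup_{[0,\bar\beta]}|R_n'|\leq|R_n'(0)|+\int_0^{\bar\beta}|R_n''(x)|\dd x\,.
\]
Since $1+xY\geq1-\mu_0\bar\beta>0$, both $R_n'(0)$ and $R_n''(x)$ are centered random walks with step variance at most $Cv$. By Doob's inequality and \eqref{eq:moments}, the maximum of the right side over $n\leq T/\ls$ has mean at most $C\sqrt{vT/\ls}\leq C\sqrt T/\theta$. Take $\zeta$ to be this maximum multiplied by $\theta/\sqrt T$.
\end{proof}

When $\theta\leq\theta_0$, we always apply this lemma with $\bar\beta=1/2$.

\subsection{Proof of Theorem~\ref{thm:tame}}

Condition (a) ensures that $N<\infty$. Lemma~\ref{lem:upper} and the identity $|x-1|=x-1+2(1-x)_+$ reduce the theorem to showing that
\[
\Pr\{\tau\leq(1-2\epsilon)N\}\to0
\]
for each $\epsilon\in(0,1/2)$, along every sequence of pairs $(\alpha,Q)$ with $\alpha\to0$. By passing to subsequences, we may assume that $\theta\to0$ or that $\inf\theta>0$.

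Apply Lemma~\ref{lem:envelope} with $T=H$ and a fixed $\bar\beta$ specified in each case. Fix $z\geq1$, work on $\{\zeta\leq z\}$, and let $n\leq(1-2\epsilon)N$. Call $\beta\in(0,\bar\beta]$ \emph{steady} if $\epsilon N\ell(\beta)\geq z\sqrt H\beta/\theta$. A steady bet has $g_n(\beta)\leq(1-\epsilon)N\ell(\beta)$. By Jensen's inequality and \eqref{eq:N}, the steady bets contribute at most $e^{(1-\epsilon)A}$ to $W_n^F$. Every other bet in $(0,\bar\beta]$ satisfies
\begin{equation}
\label{eq:unsteady}
g_n(\beta)\leq(2z/\epsilon)\sqrt H\,\beta/\theta\,.
\end{equation}

\paragraph{Small oracle bets.}
Suppose $\theta\to0$, and set $b:=8\theta/3$. By \eqref{eq:theta0} and concavity, $\ell(\beta)\geq\frac38\ls\beta/\theta$ on $(0,b/2]$. Since $H\to\infty$, these bets are eventually all steady. Hence
\[
\int_{(0,b]}W_n\dd F\leq e^{(1-\epsilon)A}+\exp\left(\frac{6z}{\epsilon}\sqrt H-K(b)\right)\,.
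\]
Apply \eqref{eq:mass} to $(b/4,b/2]=(2\theta/3,4\theta/3]$ to get $H\leq2A+2K(b/2)$. Condition (a) gives $\sqrt H\leq\sqrt{2A}+o(K(b))$. The last exponential is therefore at most $e^{O(\sqrt A)}$, and the integral is $o(1/\alpha)$. By Lemma~\ref{lem:good},
\[
\limsup\Pr\{\tau\leq(1-2\epsilon)N\}\leq\limsup\Pr\{\zeta>z\}\leq C/z\,.
\]
Let $z\to\infty$.

\paragraph{Oracle bets away from zero.}
Suppose $\inf\theta>0$. Choose a fixed interval $(b/2,b]\subset(0,\inf\theta]$ of positive mass. On it $\ell\geq c\ls$, so \eqref{eq:mass} gives $H=O(A)$.

If $1/\mu_0$ is outside the support, choose $\bar\beta$ with no mass above it. Otherwise, (b) lets us choose $\bar\beta<1/\mu_0$ so that $J:=[(1-\epsilon/2)/\mu_0,\bar\beta]$ has positive mass.

By \eqref{eq:unsteady}, the bets in $(0,\bar\beta]$ that are not steady have $g_n\leq O(\sqrt A)$. Nonpositive bets have $g_n(\beta)\leq\beta S_n\leq Mz\sqrt H/\theta=O(\sqrt A)$. It remains to treat $\beta>\bar\beta$ when the endpoint is in the support. If $\ell(\bar\beta)>0$, then $\ell\geq(1-\epsilon/2)\ell(\bar\beta)$ on $J$. So \eqref{eq:N} gives $(1-\epsilon/2)N\ell(\bar\beta)_+\leq A-\ln F(J)$. By concavity,
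\[
g_n(\beta)\leq\frac{g_n(\bar\beta)_+}{1-\epsilon/2}\leq\frac{1-2\epsilon}{(1-\epsilon/2)^2}A+O(\sqrt A)\leq(1-\epsilon)A+O(\sqrt A)\,.
\]
Altogether, $W_n^F\leq e^{(1-\epsilon)A+O(\sqrt A)}<1/\alpha$ eventually, for all $n\leq(1-2\epsilon)N$ on $\{\zeta\leq z\}$. Letting $z\to\infty$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

(i) Suppose $F$ has an atom at $1/\mu_0$ and the rest of its support lies below some $\beta_2\in(0,1/\mu_0)$. Put $\lambda_1:=\ln(1/\mu_0)$ and $\lambda_2:=\ln(1+\beta_2(1-\mu_0))<\lambda_1$. Let $Q:=\mathrm{Ber}(1-1/A)$ with $A\to\infty$, and consider the first $\lceil A/\lambda_2\rceil$ observations.

With probability bounded away from zero they are all ones, and then $\tau\leq A/\lambda_1+O(1)$. With probability bounded away from zero, exactly one of them is zero and it occurs before time $A/(2\lambda_1)$. In that case the wealth is at most $e^{A/2}$ before the zero. The zero ruins the endpoint bet, so afterwards $W_n^F\leq Me^{n\lambda_2}$, and $\tau\geq A/\lambda_2-O(1)$. No normalization fits both events.

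(ii) Let $b_k:=e^{-k^2}$ and
\[
F:=\tfrac12\mathrm{Unif}(\cB)+\tfrac{e-1}2\sum_{k\geq1}e^{-k}\delta_{b_k}\,.
\]
An interval $(b/2,b]$ contains at most one atom, whose mass is at most $e^{-\sqrt{\ln(1/b)}}$. So $\sqrt{\ln(1/|b|)}-C\leq K(b)\leq\ln(1/|b|)+C$ for small $|b|$, which gives $K(b/2)=O(K(b)^2)$.

Take $A=k\to\infty$, and let $Q$ be the Bernoulli law with $\ell(b_k)=0$. Then $0<\theta<b_k$. By \eqref{eq:theta0}, $b_k<8\theta/3$, so \eqref{eq:quad} gives $b_k\sim2\theta$. Fix $s\in(0,1/2)$ and set $T:=sk^2$.

The centered walk $g_n(b_k)$ has steps of size $O(b_k)$ and step variance asymptotic to $b_k^2v\sim8\ls$. At $n=\lfloor T/\ls\rfloor$, the ratio $g_n(b_k)/k$ therefore converges in law to $\mathcal N(0,8s)$. The atom at $b_k$ forces rejection once $g_n(b_k)\geq2k+1$. Thus $\liminf\Pr\{\ls\tau\leq sk^2\}>0$ for every $s$. If $F$ concentrated, this would force $\ls\tau/k^2\to0$ in probability.

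To rule this out, apply Lemma~\ref{lem:envelope} and work on $\{\zeta\leq1/(3\sqrt s)\}$. For $n\leq T/\ls$ and $0<\beta\leq8\theta/3$, we have $g_n(\beta)\leq n\ell(\beta)+k\beta/(3\theta)$. On this interval, the uniform component contributes at most $Ce^{-k^2+T+k}=o(1)$ to the wealth, and the atom $b_k$ contributes at most 1. The atoms with $j>k$ have $g_n(b_j)\leq(2MT+k)b_j/\theta=o(1)$, and those with $j<k$ lie outside the interval. The total is bounded, so Lemma~\ref{lem:good} gives $\limsup\Pr\{\ls\tau\leq sk^2\}\leq C\sqrt s$. This is less than 1 for small $s$.\qed

\subsection{Proof of Theorem~\ref{thm:iff}}

We treat positive bets and write $a:=a_+$.

\paragraph{Sufficiency in (i).}
Under full support, all subintervals of $\cB$ of at least a given length have mass bounded below, because each contains a cell of a fixed finite partition. Hence $-\ln F(J_\delta(\theta))\leq(a+\delta)\LL(\theta)+C_\delta$ for all $\theta$. Since $\ell\geq(1-\delta)\ls$ on $J_\delta(\theta)$, inequality \eqref{eq:mass} with $\delta$ arbitrarily small gives
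\begin{equation}
\label{eq:NB}
\limsup_{\alpha\downarrow0}\ \sup_Q\ N/B_\alpha^a(Q)\leq1\,.
\end{equation}
Now apply Lemma~\ref{lem:upper}.

\paragraph{Necessity in (i).}
Suppose that an interval $[\beta',\beta'']\subset(0,1/\mu_0)$ of positive length has no mass. Take the Bernoulli law whose oracle bet is its midpoint. By the strong law, eventually $g_n(\theta)>\max\{g_n(\beta'),g_n(\beta'')\}$. Concavity then bounds $g_n$ by this maximum outside the interval. So $\limsup n^{-1}\ln W_n^F\leq\ell_0$ almost surely, for some constant $\ell_0\in(0,\ls)$. It follows that $\liminf_{\alpha\downarrow0}\tau/A\geq1/\ell_0$ almost surely. Fatou's lemma contradicts the assumed bound. Thus $F$ has full support.

Next fix $\delta$ and $a'>a$, and choose $\lambda$ so large that $(1-\delta^2/5)(\lambda+a')<\lambda$. As $b\downarrow0$, take the Bernoulli law with $\theta=(1-\delta/2)b$, and set
\[
A:=\lambda\LL(b),\qquad T:=(\lambda+a')\LL(b)\,.
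\]
The interval $J_\delta(b)$ contains $\{\beta:|\beta/\theta-1|\leq\delta/2\}$. By \eqref{eq:quad} and concavity, $\ell\leq(1-\delta^2/5)\ls$ outside $J_\delta(b)$ for small $b$. The assumed bound and Markov's inequality give
\[
\liminf\Pr\{\ls\tau\leq T\}\geq1-\frac{\lambda+a}{\lambda+a'}>0\,.
\]
For a large fixed $z$ and all small $b$, Lemmas~\ref{lem:good} and~\ref{lem:envelope} therefore provide a path on which $\ls\tau\leq T$, $\zeta\leq z$, and \eqref{eq:local} all hold. On this path,
\[
e^A\leq1+e^{3z\sqrt T}\left(F(J_\delta(b))e^T+e^{(1-\delta^2/5)T}\right)\,.
\]
By the choice of $\lambda$, the terms not involving $F(J_\delta(b))$ are $o(e^A)$. Hence $-\ln F(J_\delta(b))\leq(a'+o(1))\LL(b)$. Let $a'\downarrow a$.

\paragraph{Sufficiency in (ii).}
Since $J_{1/3}(b)\subset(b/2,b]\subset J_{1/2}(b)$, we have $K(b)\sim a\LL(b)$, and $F$ is tame. By Theorem~\ref{thm:tame} and \eqref{eq:NB}, it suffices to show that $H\geq(1-o(1))(A+a\LL(\theta))$ along sequences with $\alpha\to0$. If $\inf\theta>0$, this follows from $H\geq A$. If $\theta\to0$, split $(0,8\theta/3]$ dyadically in \eqref{eq:chord} to get
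\[
e^A\leq Ce^H\sum_{j\geq0}2^{-j}e^{-K(2^{-j}8\theta/3)}\leq Ce^{H-(a-o(1))\LL(\theta)}\,.
\]

\paragraph{Necessity in (ii).}
By (i), we only need to exclude $a_\delta(b)\leq a'<a$ along a sequence $b\downarrow0$. Choose $\delta'\in(0,1)$ with $a'<(1-\delta')a$. The interval $J_\delta(b)$ is covered by a bounded number of intervals $J_{\delta'}(\theta)$ with $\theta\in J_\delta(b)$. One of them satisfies $-\ln F(J_{\delta'}(\theta))\leq a'\LL(\theta)+O(1)$. Take the Bernoulli law with this oracle bet and $A:=\sqrt{\LL(\theta)}$. Then \eqref{eq:mass} and Lemma~\ref{lem:upper} give $\limsup\E\tau/B_\alpha^a\leq a'/((1-\delta')a)<1$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:doubling}(i)}

Constants now depend only on $\mu_0$ and $D$. Put $q:=F(I)$, $d:=|I|$, $r:=\ls-\ell$, and $\kappa:=1/(8M)$. Fix $H_0\geq2$ with $H_0^5\geq1/\kappa$.

Suppose first that $H\leq H_0$. Then $A\leq H_0$, and Lemma~\ref{lem:upper} bounds $\E\tau/N$. The interval $J:=[(1-1/H_0)\theta,\theta]$ lies in $I$. By \eqref{eq:chord} and doubling, $1\leq C\nu([0,C\theta])/\theta\leq C\nu(J)/\theta\leq Cq$. All claims follow in this case. From now on, $H>H_0$.

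\paragraph{The interval $I$.}
Concavity gives $[(1-1/H)\theta,\theta]\subseteq I\subseteq\{\ell>0\}$. Thus $d\geq\theta/H$ and $\nu(I)\leq C\theta q$. For $x\geq1$, doubling gives
\begin{equation}
\label{eq:doubling}
\nu(\{|\beta-\theta|\leq xd\})\leq Cx^D\theta q,\qquad
\int e^{-|\beta-\theta|/(xd)}\dd\nu(\beta)\leq Cx^D\theta q\,.
\end{equation}
The second bound follows from the first by summing over the sets $\{j\leq|\beta-\theta|/(xd)<j+1\}$. Since $r$ is convex, vanishes at $\theta$, and exceeds $1/N$ outside $I$,
\begin{equation}
\label{eq:r}
Nr(\beta)\geq|\beta-\theta|/d\qquad\text{whenever }|\beta-\theta|>d\,.
\end{equation}

Restricting \eqref{eq:N} to $I$ gives $\alpha q\leq e^{1-H}$. For the reverse bound, we claim that
\[
(e^{N\ell(\beta)}-1)_+\leq C(|\beta|/\theta)\,e^{H-Nr(\beta)/2}\,.
\]
If $\ell(\beta)\geq\ls/2$, this holds because $\beta/\theta\geq1/(4M)$ by \eqref{eq:moments}. If $0<\ell(\beta)<\ls/2$, use $e^{N\ell}-1\leq N\ell e^{N\ell}\leq2MH(\beta/\theta)e^{H-Nr}$ and $He^{-Nr/2}\leq He^{-H/4}\leq2$. Integrating the claim with \eqref{eq:chord}, \eqref{eq:doubling}, and \eqref{eq:r} yields $1/\alpha\leq Cqe^H$. Therefore
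\begin{equation}
\label{eq:Hq}
|H-A+\ln q|\leq C,
\end{equation}
which is the second bound in \eqref{eq:main}.

\paragraph{Early rejection.}
Set $n_0:=H^{-4}/\ls\leq\kappa N$. We first prove
\begin{equation}
\label{eq:gap}
\Pr_{P^\star}\{n_0<\tau\leq N\}\leq Ce^{-H/2}\,.
\end{equation}
Let $b:=H^3\theta$. For $\beta\in\cB$, Taylor's theorem gives $\E_{P^\star}\sqrt{1+\beta Y}\leq e^{-c\beta^2v^\star}$. Also, $n_0b^2v^\star\geq H^2$ by \eqref{eq:moments}. For each of $\beta=\pm b$ that lies in $\cB$, Ville's inequality shows that $W_n(\beta)\leq1$ for all $n>n_0$, except with $P^\star$-probability $e^{-cH^2}$. Outside these events, concavity gives $W_n(\beta)\leq1$ for all $|\beta|>b$ and $n>n_0$. Rejection at such a time then requires
\[
U_n:=\int_{|\beta|\leq b}(W_n(\beta)-1)\dd F(\beta)\geq\frac1\alpha-1\geq\frac1{2\alpha}\,.
\]
The process $U_n$ is a $P^\star$-martingale. For $n\leq N$,
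\[
\E_{P^\star}|W_n(\beta)-1|\leq\min\left\{2,\sqrt{e^{n\beta^2v^\star}-1}\right\}\leq2|\beta|\sqrt{nv^\star}\leq C\sqrt H|\beta|/\theta\,.
\]
On $[-b,b]$ we have $|\beta-\theta|\leq2H^4d$. By Doob's inequality and \eqref{eq:doubling}, $U_n$ reaches $1/(2\alpha)$ by time $N$ with probability at most $C\alpha qH^{4D+1/2}$. Since $\alpha q\leq e^{1-H}$, this proves \eqref{eq:gap}.

By \eqref{eq:change} and \eqref{eq:gap},
\begin{equation}
\label{eq:gapQ}
\Pr\{n_0<\tau\leq\kappa N\}\leq Ce^{-H/8}\,.
\end{equation}
Pinsker's inequality gives $|\Pr\{\tau\leq n_0\}-\Pr_{P^\star}\{\tau\leq n_0\}|\leq\sqrt{n_0\ls}=H^{-2}$. So the event $\cL:=\{\tau>\kappa N\}$ satisfies
\begin{equation}
\label{eq:late}
\Pr(\cL)=1-p+O(H^{-2})\,.
\end{equation}
Doob's inequality and \eqref{eq:moments} give $\|\max_{n\leq t/\ls}|g_n(\theta)|\|_2\leq t+C\sqrt t$. Use this with $t=H^{-4}$ on $\{\tau\leq n_0\}$. On the event in \eqref{eq:gapQ}, use it with $t=\kappa H$ and apply Cauchy--Schwarz. We obtain $\E[|g_\tau(\theta)|;\cL^c]\leq CH^{-2}$.

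Define
\[
G:=g_\tau(\theta)-H,\qquad \Lambda:=g_\tau(\theta)-\tau\ls\,.
\]
Lemma~\ref{lem:upper} gives $\E\tau\leq CN$. Wald's identities then give $\E\Lambda=0$ and $\E\Lambda^2=\sigma^2\E\tau\leq CH$. Consequently,
\begin{equation}
\label{eq:wald}
\ls\E\tau=(1-p)H+\E[G;\cL]+O(1/H),\qquad \frac\tau N-1=\frac{G-\Lambda}H\,.
\end{equation}
It remains to bound the two tails of $G$.

\paragraph{The upper tail.}
Consider the random walk
\[
V_n:=\frac1q\int_I(g_n(\beta)-g_n(\theta))\dd F(\beta)\,.
\]
Its steps have mean in $[-1/N,0]$, so $\E V_\tau\geq-C$. By Jensen's inequality and Lemma~\ref{lem:basic}, $\E e^{V_1}\leq1$. Ville's inequality gives $\E(V_\tau)_+\leq1$, and hence $\E|V_\tau|\leq C$. Another application of Jensen's inequality gives
\[
A+\ln M\geq\ln W_\tau^F\geq\ln q+g_\tau(\theta)+V_\tau\,.
\]
With \eqref{eq:Hq}, this shows $G\leq C-V_\tau$. Thus $\E G_+\leq C$.

For part (ii) we also need a second moment when $\theta\leq\theta_0$. In that case, $\beta\in I$ implies $|\ln(1+\beta Y)-\ln Z|\leq2|\beta-\theta||Y|$ and $(\beta-\theta)^2v\leq Cr(\beta)\leq C/N$. So $\Var V_1\leq C/N$, and $\|V_\tau-\tau\E V_1\|_2\leq C$. Substituting \eqref{eq:wald} into $G\leq C+|V_\tau-\tau\E V_1|+\tau/N$ gives
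\[
(1-1/H)G\leq C+|V_\tau-\tau\E V_1|+|\Lambda|/H\,.
\]
Hence $\E G_+^2\leq C$ when $\theta\leq\theta_0$.

\paragraph{The lower tail.}
Let $m:=\lfloor\kappa N\rfloor+1$, and define a nonnegative supermartingale and its maximum by
\[
\Xi_n:=\frac1{\theta q}\int\frac{W_n(\beta)}{W_n(\theta)}\dd\nu(\beta),\qquad \Xi^\star:=\sup_{n\geq m}\Xi_n\,.
\]
For $x\geq2$, let $E_x$ be the event that $g_m(\theta\pm xd)-g_m(\theta)\leq-1$ for each sign such that $\theta\pm2xd\in\cB$.

For such a bet $\beta=\theta\pm xd$, put $U:=(1+\beta Y)/Z$. Since $\beta$ is the midpoint of $\theta$ and an admissible bet, $U\geq1/2$. Also $\E U\leq1$. For $u\geq1/2$, Taylor's theorem gives $\sqrt u-1-\ln\sqrt u\leq(\sqrt u-1)^2$, and hence $u-1-\ln u\leq3(\sqrt u-1)^2$. Therefore
\[
r(\beta)=\E[U-1-\ln U]+1-\E U\leq3\E(\sqrt U-1)^2+3(1-\E U)=6(1-\E\sqrt U)\,.
\]
By \eqref{eq:r}, $\E\sqrt U\leq e^{-x/(6N)}$. Markov's inequality for $\sqrt{W_m(\beta)/W_m(\theta)}$ gives $\Pr(E_x^c)\leq Ce^{-\kappa x/6}$.

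On $E_x$, concavity gives $g_m(\beta)-g_m(\theta)\leq-|\beta-\theta|/(xd)$ for every $\beta\in\cB$ with $|\beta-\theta|\geq2xd$. For the other bets we use $\E[W_m(\beta)/W_m(\theta)]\leq1$. Then \eqref{eq:doubling} gives $\E[\Xi_m;E_x]\leq Cx^D$. Applying Ville's inequality conditionally at time $m$,
\[
\Pr\{\Xi^\star>e^x\}\leq Ce^{-\kappa x/6}+Cx^De^{-x}\,.
\]
In particular, $\E\ln^2(1+\Xi^\star)\leq C$.

We now pass from $\nu$ to $F$. Work on $\cG:=\cG_{\kappa H}$, let $n\geq m$, and set $\beta_1:=\theta/(16M)$. For $0<\beta\leq\beta_1$, \eqref{eq:moments} gives $g_n(\beta)\leq2n\beta\Delta\leq(\beta/\beta_1)n\ls/4$. By convexity of the exponential and $W_n(\theta)\geq e^{n\ls/2}$,
\[
W_n(\beta)-1\leq(\beta/\beta_1)e^{n\ls/4}\leq(\beta/\beta_1)e^{-\kappa H/4}W_n(\theta)\,.
\]
Using \eqref{eq:doubling} with $x=H$,
\begin{equation}
\label{eq:tiny}
\int_{(0,\beta_1]}(W_n(\beta)-1)\dd F(\beta)\leq CH^De^{-\kappa H/4}\,qW_n(\theta)\,.
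\end{equation}
Nonpositive bets have wealth at most 1, and $\mathrm dF\leq\mathrm d\nu/\beta_1$ on $\{\beta>\beta_1\}$. Thus $W_n^F-1\leq CqW_n(\theta)(1+\Xi^\star)$. Taking $n=\tau$ and using \eqref{eq:Hq},
\[
G\geq-C-\ln(1+\Xi^\star)\qquad\text{on }\cL\cap\cG\,.
\]
On $\cG^c$ we use $G_-\leq H+g_\tau(\theta)_-$. Since $1/W_n(\theta)$ is a supermartingale, $\Pr\{g_\tau(\theta)\leq-x\}\leq e^{-x}$. Cauchy--Schwarz and Lemma~\ref{lem:good} give $\E[G_-^2;\cG^c]\leq CH^2e^{-cH}$. Hence $\E[G_-^2;\cL]\leq C$.

\paragraph{Conclusion.}
We have shown $\E[|G|;\cL]\leq C$, so \eqref{eq:wald} proves the first bound in \eqref{eq:main}. It also gives $\E[|\tau/N-1|;\cL]\leq C/\sqrt H$. On $\cL^c$ we have $|\tau/N-1|\leq1$, and \eqref{eq:late} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:doubling}(ii) and (iii)}

We keep the notation of the preceding proof and argue along sequences with $H\to\infty$, so that $N\to\infty$. Write $o_P(1)$ for a variable whose product with the indicator of $\cL$ tends to zero in probability. By \eqref{eq:wald}, $\tau/N=1+o_P(1)$.

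\paragraph{Part (ii).}
Take any sequence with $\theta\to0$ and arbitrary levels. Then $H\to\infty$ by \eqref{eq:chord}. Set
\[
s:=(Nv)^{-1/2},\qquad \Gamma:=s\,g'_{\lfloor N\rfloor}(\theta)\,.
\]
By \eqref{eq:quad}, $s\sim\theta/\sqrt{2H}$ and $d\sim2\sqrt2\,s$. The assumption on $f$ gives $q\sim f(\theta)d$.

The walk $g_n'(\theta)$ is centered, with steps bounded by 2 and step variance $v(1+O(\theta))$. Since $s\to0$, $\Gamma$ is asymptotically standard normal, $\E\Gamma^2\to1$, and $\E\Gamma^4\leq C$. Let $n\in\{\tau-1,\tau\}$. Kolmogorov's inequality on the time intervals $[(1-\epsilon)N,(1+\epsilon)N]$, with $\epsilon\downarrow0$, gives $sg_n'(\theta)=\Gamma+o_P(1)$. Since $\Var(Y^2)\leq v$, the same inequality gives $s^2\sum_{i\leq n}Y_i^2=1+o_P(1)$. On $[0,2\theta]$ we have $g_n''=-(1+O(\theta))\sum_{i\leq n}Y_i^2$. Therefore, uniformly for $u$ in compact sets,
\[
g_n(\theta+su)-g_n(\theta)=\Gamma u-u^2/2+o_P(1)\,.
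\]
Let $R\geq8$. On $\cL\cap\{|\Gamma|\leq R/4\}$, apart from an event of vanishing probability, the left side is at most $-R$ at $u=\pm R$. By concavity it is at most $-|u|$ for $|u|\geq R$. By \eqref{eq:doubling}, the bets $\theta+su>\beta_1$ with $|u|\geq R$ then contribute at most $Ce^{-R/2}qW_n(\theta)$. Integrating over $|u|\leq R$ and letting $R\to\infty$ gives
\[
\int_{\beta>\beta_1}W_n(\beta)\dd F(\beta)=W_n(\theta)f(\theta)s\sqrt{2\pi}\,e^{\Gamma^2/2}(1+o_P(1))\,.
\]
On $\cG$ and for $n\geq m$, bets below $-\theta$ have wealth at most $e^{-\theta S_n}\leq e^{-\kappa H/2}$. By \eqref{eq:tiny}, the bets in $[-\theta,\beta_1]$ contribute at most $F([-\theta,\beta_1])+o(qW_n(\theta))$, and $F([-\theta,\beta_1])\to0$. Now use $W_{\tau-1}^F<1/\alpha\leq W_\tau^F$ and $|g_\tau(\theta)-g_{\tau-1}(\theta)|\leq2\theta$. We get
\[
g_\tau(\theta)=A-\ln(f(\theta)s\sqrt{2\pi})-\Gamma^2/2+o_P(1)\,.
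\]
The same calculation applies to \eqref{eq:N}, with $N\ell$, $N\Delta$, and $0$ in place of $g_n$, $S_n$, and $\Gamma$. It gives
\begin{equation}
\label{eq:HL}
H=A-\ln(f(\theta)s\sqrt{2\pi})+o(1)=L+\tfrac12\ln(H/\pi)+o(1)\,.
\end{equation}
Hence $G=-\Gamma^2/2+o_P(1)$. Both $G$ and $\Gamma^2$ are bounded in $L^2$ on $\cL$, so $\E[G;\cL]=-\frac12\E[\Gamma^2;\cL]+o(1)$.

By \eqref{eq:gapQ}, we may replace $\cL$ by $\{\tau>n_0\}$ in the last expectation. Removing the first $\lfloor n_0\rfloor$ steps from $\Gamma$ changes it by $o(1)$ in $L^2$ and makes it independent of this event. So $\E[\Gamma^2;\cL]=1-p+o(1)$, and \eqref{eq:wald} gives
\[
\ls\E\tau=(1-p)(H-\tfrac12)+o(1)\,.
\]
Finally, \eqref{eq:HL} implies $H\sim L$, so $H=L+\frac12\ln(L/\pi)+o(1)$. This proves \eqref{eq:constant}.

\paragraph{Part (iii).}
Let $\omega:=\sigma\sqrt N\to\infty$. We first check Lindeberg's condition for the steps $\ln Z-\ls$, which are bounded above. For $y\geq2$, Chebyshev's inequality and \eqref{eq:moments} give
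\[
\E[\ln^2Z;\ln Z\leq-y]\leq y^2e^{-y}\,\Pr_{P^\star}\{Z\leq e^{-2}\}\leq Cy^2e^{-y}\ls\,.
\]
Taking $y=\epsilon\omega/2$ bounds the Lindeberg ratio at $\epsilon\in(0,1)$ by $CHe^{-\epsilon\omega/2}$, which tends to zero by assumption. Thus
\[
\Gamma_0:=\omega^{-1}\sum_{n_0<i\leq N}(\ln(1+\theta Y_i)-\ls)
\]
is asymptotically standard normal. It is independent of $\{\tau>n_0\}$. Kolmogorov's inequality and $\tau/N=1+o_P(1)$ give $\Lambda/\omega=\Gamma_0+o_P(1)$. Hence
\[
\ls(\tau-N)/\omega=(G-\Lambda)/\omega=-\Gamma_0+o_P(1)\,.
\]
On $\cL^c$, the left side is at most $-(1-\kappa)H/\omega\leq-c\sqrt H$. Together with \eqref{eq:gapQ} and \eqref{eq:late}, this proves the limit.

For the last assertion, $H\to\infty$ follows from $H\geq A$ and \eqref{eq:chord}. If $\theta$ stays away from the endpoint, then $\ln Z$ is uniformly bounded and the first-order condition gives $\E[1/Z]=1$. Thus $\ls=\ln\E e^{-(\ln Z-\ls)}\leq C\sigma^2$, and $\omega\geq c\sqrt H$.\qed

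\subsection{Proof of Corollary~\ref{cor:examples}}

Let $u_-(\beta)$ and $u_+(\beta)$ be the distances from $\beta$ to the endpoints of $\cB$. For each prior in the statement, the density of $\nu$ is within constant factors of
\[
\phi(|\beta|)\,u_-^{\gamma_--1}u_+^{\gamma_+-1},\qquad\gamma_\pm>0\,.
\]
Here $\phi=1/(L_1L_2^{1+\eta})$ and $\gamma_\pm=1$ for $F_\eta$, while $\phi=1/(L_1L_2^2)$ and $\gamma_\pm=1/2$ for $F_w$. For Beta priors, $\phi(x)=x$. In each case $\phi$ is nondecreasing and $\phi(x)\leq C\phi(x/2)$.

A short interval is close to at most one of zero and the two endpoints. Integrating the corresponding factor shows that, within constant factors, $\nu(J)$ equals
\[
|J|\,\phi\Big(\sup_J|\beta|\Big)\Big(\sup_Ju_-\Big)^{\gamma_--1}\Big(\sup_Ju_+\Big)^{\gamma_+-1}\,.
\]
For long intervals both quantities are of order one. Each supremum is at least $|J|/2$ and increases by at most $|J'|$ when $J$ is enlarged to $J'$. This proves the doubling condition. The condition on $f$ near zero is immediate from the formulas.

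Part (i) follows by substituting the densities into \eqref{eq:constant}. For $F_w$, the Beta component is negligible near zero.

For (ii), let $Y=y>0$ almost surely. Then $\theta=1/\mu_0$ and $y/M\leq\ell'\leq y$ on $[0,\theta]$. For large $H$, it follows that $d$ is of order $1/H$, so $q$ is of order $H^{-\gamma}$. By \eqref{eq:main}, $H=A+\gamma\ln H+O(1)$, and this also holds for bounded $H$ because $\ln2\leq A\leq H$. Hence $H=A+\gamma\ln A+O(1)$ and $pH\leq\alpha H=O(1)$. The first bound in \eqref{eq:main} gives the claim.\qed

\end{document}
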